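# WHICH SETS ARE RIGHT-SIDED SUBDIFFERENTIALS OF DISTANCE FUNCTIONS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a point outside a closed set, the distance function has a *basic* subdifferential $K$ and a *right-sided* subdifferential $L\subset K$. The latter was introduced by Mordukhovich and Nam to generate normals to enlargements of the set. We determine all the pairs $(K,L)$ that occur in a separable, uniformly convex and uniformly smooth Banach space of dimension at least two. For such spaces of finite dimension, it follows that a closed cone is a basic normal cone to an enlargement if and only if it lies in the boundary of its convex hull. In $\ell_p$, $1<p<\infty$, there is a further explicit restriction involving the loss of norm under weak limits. We also determine which right-sided subdifferentials force minimizing sequences to have convergent subsequences. Finite-dimensional examples show that neither assumption on the norm can be omitted.

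*2020 Mathematics Subject Classification:* 49J52, 41A65, 46B20.

*Key words and phrases:* Distance functions, Right-sided subgradients, Enlargements, Normal cones, Best approximation.

## 1. Introduction

This paper concerns two limiting subdifferentials of the *distance function*

$$d(x;\Omega):=\inf_{\omega\in\Omega}\|x-\omega\|$$

to a nonempty closed subset $\Omega$ of a Banach space $X$. At a point of $\Omega$, the basic (limiting) subdifferential of this function generates the basic normal cone to $\Omega$; see Thibault [15]. At an *out-of-set* point $\bar x$, it is natural to replace $\Omega$ by the *enlargement*

$$\Omega_r:=\{x\in X\mid d(x;\Omega)\le r\},\qquad r:=d(\bar x;\Omega)>0,$$

but the basic subdifferential may then be too large. Mordukhovich and Nam [13, 14] therefore introduced the *right-sided subdifferential* $\partial_\ge$, which uses only points at distance at least $r$ from $\Omega$. They proved that

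$$N(\bar x;\Omega_r)=\{0\}\cup\bigcup_{\lambda>0}\lambda\,\partial_\ge d(\bar x;\Omega)\tag{1.1}$$

in every Banach space [14, Theorem 4.4]. A related construction appears in Cornet and Czarnecki [5].

Thus two sets are attached to an out-of-set point:

$$K=\partial d(\bar x;\Omega),\qquad L=\partial_\ge d(\bar x;\Omega).\tag{1.2}$$

In Euclidean space $K=(\bar x-\Pi(\bar x;\Omega))/r$, where $\Pi$ is the metric projection, and so $K$ can be any nonempty compact set of unit vectors. It is known from [13, 14] that the inclusion $L\subset K$ can be strict. We ask which basic subgradients must be right-sided, which cannot be, and how freely the others can be chosen. In short, *which pairs $(K,L)$ occur in* (1.2)?

We answer this question when $X$ is separable, uniformly convex and uniformly smooth, with $\dim X\ge2$. If such a space is finite-dimensional, the possible sets $L$ are the compact subsets of $K\cap\operatorname{bd}\operatorname{cone}K$ subject to one condition:

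- if $0\notin\operatorname{co}K$, then $L$ meets every extreme ray of $\operatorname{cone}K$;
- if $0\in\operatorname{co}K$, then either $L=\emptyset$ or $0\in\operatorname{co}L$.

In infinite dimensions limiting subgradients may have norm less than one, and their norms matter. In separable Hilbert space, for instance, a pair of nonempty norm compact subsets $L\subset K$ of the unit ball occurs if and only if the inequalities

$$\langle u,h\rangle>\sqrt{1-\|u\|^2}$$

have the same common solutions $h$ for $u\in L$ as for $u\in K$.

The closest earlier results are of two kinds. Outer limits of subdifferentials, which are defined like $\partial_\ge$ but with a strict inequality, have been studied in connection with calmness and error bounds [3, 6, 8, 11]. In $\mathbb R^n$, Eberhard, Roshchina and Sang [6] obtained an inner estimate of this limit for finite minima of regular functions, together with exact formulas in the piecewise affine and positively homogeneous cases.

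On the geometric side, Euclidean enlargements are well understood at points with $0\notin\operatorname{co}K$, where the *convex hull* of the normal cone is generated by $K$; see Fu [7] and Commaret [4]. Lamb, Rasmussen and Timperi [9] classified the boundary points of enlargements of compact sets in the Euclidean plane and showed that only extremal nearest points govern the boundary. Parts of our necessary conditions are therefore implicit in the Euclidean literature. To our knowledge, their sufficiency and their infinite-dimensional form are new.

Section 2 collects the tools and defines *admissible pairs*. Section 3 shows that every pair (1.2) is admissible, and Section 4 constructs a set $\Omega$ for every admissible pair. Section 5 contains explicit forms of the conditions and examples concerning the assumptions. Section 6 gives applications to normal cones and best approximation.

Unless stated otherwise, **$X$ is a real separable, uniformly convex and uniformly smooth Banach space with $\dim X\ge2$**. In finite dimensions this means that the norm is strictly convex and smooth. We write $\mathbb B,\mathbb B^*$ for the closed unit balls of $X,X^*$ and $S,S^*$ for the unit spheres. The symbols $\operatorname{cone}$, $\overline{\operatorname{co}}$ and $\operatorname{cl}_w$ denote the *convex* conic hull, the closed convex hull and the weak closure.

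## 2. Preliminaries

Our general reference is [12]. For a Lipschitz function $f\colon X\to\mathbb R$ and $\varepsilon\ge0$, put

$$\widehat\partial_\varepsilon f(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{h\to0}\frac{f(x+h)-f(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\},\qquad \widehat\partial f:=\widehat\partial_0f.$$

The *basic subdifferential* $\partial f(\bar x)$ consists of the weak limits of sequences $x_k^*\in\widehat\partial_{\varepsilon_k}f(x_k)$ with $\varepsilon_k\downarrow0$ and $x_k\to\bar x$. The *right-sided subdifferential* $\partial_\ge f(\bar x)$ is obtained by requiring also that $f(x_k)\ge f(\bar x)$. Weak and weak* limits agree because $X$ is reflexive.

We use the following form of the *mean value inequality* [12, Section 3.2]. For $a,b\in X$ and $\eta>0$, there are a point $x$ within distance $\eta$ of $[a,b]$ and $x^*\in\widehat\partial f(x)$ such that

$$\langle x^*,b-a\rangle\ge f(b)-f(a)-\eta.\tag{2.1}$$

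In particular, $\widehat\partial f$ is nonempty on a dense set.

Let $J(x)\in S^*$ be the derivative of the norm at $x\ne0$. Uniform smoothness has the following standard consequences. The map $J$ is uniformly continuous on $\{\|x\|\ge1/2\}$. The space $X^*$ is uniformly convex, so weak and norm convergence agree on $S^*$, and

$$e_k\in S,\quad v_k\in\mathbb B^*,\quad\langle v_k,e_k\rangle\to1\quad\Longrightarrow\quad\|v_k-J(e_k)\|\to0.\tag{2.2}$$

There is also a nondecreasing function $\sigma$, with $\sigma(t)/t\to0$ as $t\downarrow0$, such that

$$\|x+h\|\le\|x\|+\langle J(x),h\rangle+\sigma(\|h\|)\quad\text{whenever }\|x\|\ge1/2.\tag{2.3}$$

By uniform convexity of $X$, the map $J\colon S\to S^*$ has a continuous inverse $j$. Moreover, there is a nondecreasing function $\delta\colon(0,\infty)\to(0,1)$ with $\delta(s)\le s$ such that

$$v\in S^*,\quad\|h\|\ge s,\quad\langle v,h\rangle\ge-\delta(s)\quad\Longrightarrow\quad\|j(v)+h\|\ge1+\delta(s).\tag{2.4}$$

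Indeed, if $\langle v_n,h_n\rangle\ge-1/n$ and $\|j(v_n)+h_n\|<1+1/n$, then $\|2j(v_n)+h_n\|\to2$, and so $h_n\to0$. Hence some positive number works for each $s$. Take $\delta(s)$ to be half the supremum of such numbers in $(0,\min\{s,1\}]$.

Put $\Sigma:=\operatorname{cl}_wS^*$. Thus $\Sigma=S^*$ in finite dimensions and $\Sigma=\mathbb B^*$ otherwise. Fix a dense sequence $(\xi_i)$ in $S$. The norm

$$|u|_w:=\sum_{i\ge1}2^{-i}|\langle u,\xi_i\rangle|\le\|u\|$$

metrizes the weak topology on bounded subsets of $X^*$. For $M\subset\Sigma$ and $u\in\Sigma$, write

$$M[\varepsilon]:=\{v\in S^*\mid |v-u'|_w<\varepsilon\text{ for some }u'\in M\},\qquad u[\varepsilon]:=\{u\}[\varepsilon].$$

For every $\varepsilon>0$ and every finite set $E\subset X$,

$$\text{some }v\in u[\varepsilon]\text{ agrees with }u\text{ on }E.\tag{2.5}$$

If $\|u\|=1$, take $v=u$. Otherwise $\dim X=\infty$, and we add to $u$ a suitable multiple of a nonzero functional vanishing on $E\cup\{\xi_1,\dots,\xi_n\}$, with $n$ large.

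For nonempty weakly compact $M$, let $m_M(h):=\min_{u\in M}\langle u,h\rangle$. By separation, $0\in\overline{\operatorname{co}}M$ if and only if $m_M\le0$ on $X$.

**Definition 2.1. (Admissible pairs).** The *spherical hull* and the *spherical interior* of a weakly compact set $M\subset\Sigma$ are

$$\mathcal H(M):=\bigcap_{\varepsilon>0}\operatorname{cl}_w\big(S^*\cap\operatorname{cone}M[\varepsilon]\big),$$

$$\mathcal I(M):=\big\{u\in\Sigma\ \big|\ u[\varepsilon]\subset[0,\lambda]\,\overline{\operatorname{co}}M\ \text{ for some }\varepsilon,\lambda>0\big\}.$$

A pair $(K,L)$ of weakly compact sets with $L\subset K\subset\Sigma$ is *admissible* if either

(A) $L=\emptyset$ and $0\in\overline{\operatorname{co}}K$, or

(B) $L\ne\emptyset$, $\ K\subset\mathcal H(L)$, and $\ L\cap\mathcal I(K)=\emptyset$.

These notions do not depend on the choice of $(\xi_i)$. The set $\mathcal H(M)$ is weakly closed and contains $M$, and $\mathcal I(M)$ increases with $M$.

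**Lemma 2.2. (Properties of the spherical hull and interior).** *Let $M\subset\Sigma$ be nonempty and weakly compact.*

(i) *If $0\in\overline{\operatorname{co}}M$, then $\mathcal H(M)=\Sigma$.*

(ii) *Let $h\in S$ and $m_M(h)>c>0$. For all small $\varepsilon$, every unit vector $w=\sum\lambda_iv_i$ with $\lambda_i\ge0$ and $v_i\in M[\varepsilon]$ satisfies $1\le\sum\lambda_i\le1/c$ and $\langle w,h\rangle\ge c$. In particular, $0\notin\overline{\operatorname{co}}\,\mathcal H(M)$.*

(iii) *If $\dim X=\infty$ and $M$ is norm compact, then $\mathcal I(M)=\emptyset$.*

*Proof.* (i) Let $0<\varepsilon<1$. If $\operatorname{cone}M[\varepsilon]$ is not dense in $X^*$, then some $h\in S$ is nonnegative on it. For $v\in M[\varepsilon/2]$, the normalization of $v-(\varepsilon/4)J(h)$ belongs to $M[\varepsilon]$, so $\langle v,h\rangle\ge\varepsilon/4$. Taking weak limits gives $m_M(h)\ge\varepsilon/4$, a contradiction. Hence the cone is dense, and its unit vectors are dense in $S^*$.

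(ii) For small $\varepsilon$ we have $\langle\cdot,h\rangle>c$ on $M[\varepsilon]$. Then $1\ge\langle w,h\rangle\ge c\sum\lambda_i\ge c\|w\|=c$.

(iii) The set $(0,1)\,u[\varepsilon]$ is nonempty and open, so it cannot lie in the compact set $[0,\lambda]\overline{\operatorname{co}}M$. ■

Translations and dilations do not change the sets (1.2). In the proofs we therefore take $\bar x=0$ and $r=1$, and write $d:=d(\cdot;\Omega)$.

## 3. Restrictions on Right-Sided Subgradients

This section does not use uniform convexity of $X$. We first express subgradients through minimizing sequences. The idea goes back to Borwein, Fitzpatrick and Giles [1, 2], and we prove the version needed here.

**Lemma 3.1. (Subgradients via minimizing sequences).** *Let $d(0)=1$.*

(i) *If $d(x)\ge1/2$, $x^*\in\widehat\partial_\varepsilon d(x)$, and $\omega_i\in\Omega$ satisfy $\|x-\omega_i\|\to d(x)$, then*

$$\limsup_{i\to\infty}\|x^*-J(x-\omega_i)\|\le\varepsilon.$$

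*In particular, $1-\varepsilon\le\|x^*\|\le1+\varepsilon$.*

(ii) *If $D$ is dense in $\Omega$, then $\partial d(0)$ is the set of weak limits of sequences $J(-\omega_k)$ with $\omega_k\in D$ and $\|\omega_k\|\to1$.*

*Proof.* (i) Given $\eta>0$, for all small $t>0$ and all $h\in S$ we have by (2.3)

$$t\langle x^*,h\rangle-(\varepsilon+\eta)t\le d(x+th)-d(x)\le\|x-\omega_i\|-d(x)+t\langle J(x-\omega_i),h\rangle+\sigma(t).$$

Rearrange and take the supremum over $h$. Then let $i\to\infty$, $t\downarrow0$ and $\eta\downarrow0$, in this order.

(ii) Every basic subgradient has the stated form by (i) and the uniform continuity of $J$. Conversely, let $\omega_k\in D$ with $\|\omega_k\|\to1$, and put $e_k:=-\omega_k/\|\omega_k\|$. Choose $t_k\in(0,1)$ with $t_k\to0$ and $(\|\omega_k\|-1)/t_k\to0$. Since $d(-t_ke_k)\le\|\omega_k\|-t_k$, inequality (2.1) provides $x_k\to0$ and $x_k^*\in\widehat\partial d(x_k)$ with

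$$t_k\langle x_k^*,e_k\rangle\ge1-\|\omega_k\|+t_k-t_k^2.$$

By (2.2), $\|x_k^*-J(-\omega_k)\|\to0$. ■

It follows that $K=\partial d(0)$ is a nonempty subset of $\Sigma$. Both $K$ and $L=\partial_\ge d(0)$ are weakly compact, being upper limits in the compact metric space $(2\mathbb B^*,|\cdot|_w)$. From (2.3) we obtain

$$d(x)\le\|\omega\|+\langle J(-\omega),x\rangle+\sigma(\|x\|)\quad\text{for all }\omega\in\Omega,\ x\in X,\tag{3.1}$$

and hence

$$d(x)\le1+m_K(x)+\sigma(\|x\|).\tag{3.2}$$

We also record that

$$L=\emptyset\iff 0\text{ is a local maximizer of }d.\tag{3.3}$$

Indeed, if the open set $\{d>1\}$ accumulates at $0$, then it contains points $x_k\to0$ with $\widehat\partial d(x_k)\ne\emptyset$, and so $L\ne\emptyset$. If $0$ is a local maximizer, then so is every nearby $x$ with $d(x)\ge1$. An $\varepsilon$-subgradient at such a point has norm at most $\varepsilon$, which contradicts Lemma 3.1(i) when $\varepsilon<1/2$.

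**Theorem 3.2. (Necessary conditions).** *For every nonempty closed set $\Omega\subset X$ and every $\bar x\notin\Omega$, the pair* (1.2) *is admissible.*

*Proof.* *Step 1: if $L=\emptyset$, then $0\in\overline{\operatorname{co}}K$.* Otherwise $m_K(h)>c>0$ for some $h$ and $c$. All Fréchet subgradients at points near $0$ then satisfy $\langle x^*,h\rangle>c$. Applying (2.1) with $a=th$ and $b=0$ gives $d(th)\ge1+ct$ for small $t>0$, contrary to (3.3).

*Step 2: if $L\ne\emptyset$, then $K\subset\mathcal H(L)$.* Fix $\varepsilon>0$ and put $Q:=\operatorname{cone}L[\varepsilon]$. By the definition of $L$ and Lemma 3.1(i), there is $\tau>0$ such that

$$\widehat\partial d(x)\subset L[\varepsilon]\quad\text{for all }x\in U:=\{x\mid\|x\|<2\tau,\ d(x)>1\}.$$

Let $h\in\mathbb B$ be nonnegative on $Q$. By (2.1), $d(x+th)\ge d(x)$ whenever $t\ge0$ and $[x,x+th]\subset U$. Therefore a segment $[x,x+\tau h]$ with $x\in U$ and $\|x\|<\tau$ cannot leave $U$: at a first exit point, $d$ would equal $1$ and also be at least $d(x)>1$. By (3.3), such points $x$ exist arbitrarily close to $0$. Hence $d(th)\ge1$ for $0<t\le\tau$.

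Combining this with (3.1) and the dual formula for the distance to a convex cone, we get

$$\operatorname{dist}(J(-\omega),Q)=\sup\{-\langle J(-\omega),h\rangle\mid h\in\mathbb B,\ h\ge0\text{ on }Q\}\le\frac{\|\omega\|-1+\sigma(t)}{t}$$

for all $\omega\in\Omega$ and $0<t\le\tau$. Thus $\operatorname{dist}(J(-\omega_k),Q)\to0$ whenever $\|\omega_k\|\to1$. Normalizing nearby elements of $Q$ and using Lemma 3.1(ii) yields $K\subset\operatorname{cl}_w(S^*\cap Q)$.

*Step 3: $L\cap\mathcal I(K)=\emptyset$.* Let $u\in L$ be the weak limit of $x_k^*\in\widehat\partial_{\varepsilon_k}d(x_k)$, where $\varepsilon_k\downarrow0$, $x_k\to0$ and $d(x_k)\ge1$. We first find $c\ge0$, $h_k\in S$, and $v_k\in S^*$ converging weakly to $u$, such that

$$\limsup_k\langle v_k,h_k\rangle\le c\le\liminf_km_K(h_k).\tag{3.4}$$

Suppose that $x_k=0$ for infinitely many $k$. For these $k$, Lemma 3.1 gives $K\subset x_k^*+\varepsilon_k\mathbb B^*$. Hence $K=\{u\}$ and $\|u\|=1$. Take $v_k=u$, $c=1$, and any $h_k\in S$ with $\langle u,h_k\rangle=1$.

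Otherwise, passing to a subsequence, we may assume that $t_k:=\|x_k\|>0$ and $(d(x_k)-1)/t_k\to c\in[0,1]$. Put $h_k:=x_k/t_k$. The right inequality in (3.4) follows from (3.2). By Lemma 3.1(i), choose $\omega_k\in\Omega$ such that $\|x_k-\omega_k\|\le d(x_k)+t_k^2$ and such that $v_k:=J(x_k-\omega_k)$ satisfies $\|v_k-x_k^*\|\to0$. The left inequality follows from

$$1\le\|\omega_k\|=\|(x_k-\omega_k)-x_k\|\le d(x_k)+t_k^2-t_k\langle v_k,h_k\rangle+\sigma(t_k).$$

Now suppose that $u[\varepsilon]\subset[0,\lambda]\overline{\operatorname{co}}K$, where we may take $\varepsilon<1$. Put $s:=\varepsilon/3$. For any $z_k^*\in X^*$ of norm $s$, the vectors

$$w_k:=\frac{v_k+z_k^*}{\|v_k+z_k^*\|}$$

are within $2s$ of $v_k$, so they eventually belong to $u[\varepsilon]$. Being unit vectors, they then lie in $[1,\lambda]\overline{\operatorname{co}}K$. By (3.4),

$$\liminf_k\langle w_k,h_k\rangle\ge c.\tag{3.5}$$

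If $c=0$, the choice $z_k^*=-sJ(h_k)$ gives $\limsup\langle w_k,h_k\rangle\le-s/(1+s)$, contradicting (3.5).

If $c>0$, choose $z_k^*$ vanishing at $h_k$, which is possible since $\dim X\ge2$. By uniform convexity of $X^*$, its sign can be chosen so that $\|v_k+z_k^*\|\ge1+\eta$, where $\eta>0$ depends only on $s$. Then $\limsup\langle w_k,h_k\rangle\le c/(1+\eta)$, again contradicting (3.5). ■

## 4. Construction of Sets with Prescribed Subgradients

The constructions use two closed sets $\Omega'\subset\Omega$. The smaller one supplies the subgradients in $L$. The additional points of $\Omega$ supply the rest of $K$ and do not affect the distance where it is at least one. We rely on the following observation, in which $d':=d(\cdot;\Omega')$ and $d(0)=1$:

$$d=d'\text{ on }\{d\ge1\}\quad\Longrightarrow\quad\partial_\ge d(0)\subset\partial d'(0).\tag{4.1}$$

It holds because $d\le d'$, so that $\widehat\partial_\varepsilon d(x)\subset\widehat\partial_\varepsilon d'(x)$ wherever $d(x)=d'(x)$.

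**Lemma 4.1. (Separating directions).** *Let $K\subset\Sigma$ be nonempty and weakly compact, let $u\in\Sigma\setminus\mathcal I(K)$, and let $\varepsilon,\eta>0$. Then there are $v\in u[\varepsilon]$ and $h\in S$ with*

$$\langle v,h\rangle<0\quad\text{and}\quad m_K(h)>-\eta.$$

*If $0\notin\overline{\operatorname{co}}K$, they can be chosen with $m_K(h)>0$.*

*Proof.* Put $C:=\overline{\operatorname{co}}K$. For every $\lambda>0$ there is $v\in u[\varepsilon]$ outside the weakly compact convex set $[0,\lambda]C$. Separation gives $h\in S$ with

$$-1\le\langle v,h\rangle<\min\{0,\lambda m_K(h)\}.$$

Taking $\lambda=1/\eta$ proves the first assertion.

If $0\notin C$, take $\lambda=1/\operatorname{dist}(0,C)$. The unit vector $v$ then lies outside the closed convex cone $[0,\infty)C$, so $\langle v,h\rangle<0\le m_K(h)$ for some $h$. Add to $h$ a small positive multiple of a vector at which $m_K$ is positive, and normalize. ■

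**Lemma 4.2. (Unions of half-spaces).** *Let $\ell_n(x)=\alpha_n+\langle v_n,x\rangle$, where $v_n\in S^*$ and $0<\alpha_n\to0$. Let $\Omega$ be the closure of $\bigcup_n\{\ell_n\le-1\}$. Then*

$$d=\max\{0,\,1+\inf_n\ell_n\},$$

*the set $X\setminus\Omega$ is convex, $d(0)=1$, and $\partial d(0)$ is the set of weak cluster points of $(v_n)$.*

*Proof.* The distance to $\{\ell_n\le-1\}$ is $\max\{0,1+\ell_n\}$, which gives all but the last assertion. For that one we use Lemma 3.1(ii). The points $-(1+\alpha_n)j(v_n)\in\Omega$ show that every cluster point belongs to $\partial d(0)$. Conversely, let $\ell_{n_k}(\omega_k)\le-1$ and $\|\omega_k\|\to1$. Then $\langle v_{n_k},-\omega_k\rangle\ge1+\alpha_{n_k}$. Hence $n_k\to\infty$, and $\|J(-\omega_k)-v_{n_k}\|\to0$ by (2.2). ■

**Theorem 4.3. (Characterization of basic and right-sided subdifferentials).** *Let $X$ be separable, uniformly convex and uniformly smooth, with $\dim X\ge2$. Let $\bar x\in X$, $r>0$, and $K,L\subset X^*$. There is a closed set $\Omega\subset X$ with*

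$$d(\bar x;\Omega)=r,\qquad\partial d(\bar x;\Omega)=K,\qquad\partial_\ge d(\bar x;\Omega)=L$$

*if and only if $(K,L)$ is admissible. If in addition $L=\emptyset$ or $0\notin\overline{\operatorname{co}}K$, then $\Omega$ can be chosen with convex complement.*

*Proof.* Necessity is Theorem 3.2. Let $(K,L)$ be admissible. Choose a sequence $(b_k)$ in $K$ whose set of weak cluster points is $K$. If $L\ne\emptyset$, choose $(a_k)$ in $L$ in the same way.

**Case 1: $L=\emptyset$.** Take $w_k\in b_k[1/k]$ and apply Lemma 4.2 to $\ell_k=1/k+\langle w_k,\cdot\rangle$. Then $\partial d(0)=K$. Since $\inf_k\ell_k\le m_K\le0$, we have $d\le1$, and (3.3) gives $\partial_\ge d(0)=\emptyset$.

**Case 2: $L\ne\emptyset$ and $0\notin\overline{\operatorname{co}}K$.** At the $k$th stage of an induction we choose finitely many affine functions, all positive at $0$, and a point $x_k$ with $\mu_k:=m_K(x_k)/2>0$.

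Suppose that the earlier stages are complete. Choose $\varepsilon_k\in(0,1/k)$ such that

$$\langle v,x_i\rangle>\mu_i\quad\text{for all }v\in K[\varepsilon_k]\text{ and }i<k.\tag{4.2}$$

Since $b_k\in\mathcal H(L)$, there is a finite sum

$$w_k=\sum_n\lambda_{kn}v_{kn}\in b_k[\varepsilon_k],\qquad\lambda_{kn}>0,\quad v_{kn}\in L[\varepsilon_k].$$

Here $\Lambda_k:=\sum_n\lambda_{kn}\ge1$. Define

$$f_{kn}(x):=\frac1{k\Lambda_k}+\langle v_{kn},x\rangle,\qquad g_k(x):=\sum_n\lambda_{kn}f_{kn}(x)=\frac1k+\langle w_k,x\rangle.$$

Since $a_k\notin\mathcal I(K)$, Lemma 4.1 gives $v_k\in a_k[\varepsilon_k]$ and $h_k\in S$ with $\langle v_k,h_k\rangle<0<m_K(h_k)$. Put $x_k:=t_kh_k$, where $t_k\in(0,1/k)$ is so small that all the affine functions defined so far are positive at $x_k$. Complete the stage by setting

$$f_k(x):=\langle v_k,x-x_k\rangle.$$

Every function of stage $k$ has its gradient in $K[\varepsilon_k]$ and its value at $0$ in $(0,1/k]$.

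Apply Lemma 4.2 to the functions $f_k,f_{kn}$ to obtain $\Omega'$, and to $f_k,f_{kn},g_k$ to obtain $\Omega$. Then $\partial d'(0)=L$ and $\partial d(0)=K$.

If $d(x)\ge1$, then all these affine functions are nonnegative at $x$. Hence

$$g_k(x)\ge\Lambda_k\min_nf_{kn}(x)\ge\min_nf_{kn}(x),$$

and so $d(x)=d'(x)$. By (4.1), $\partial_\ge d(0)\subset L$.

For the reverse inclusion, note that $f_k(x_k)=0$. The finitely many other functions of stages at most $k$ are positive at $x_k$, and those of later stages exceed $\mu_k$ there by (4.2). All the functions are $1$-Lipschitz, so $d=1+f_k$ near $x_k$. Thus $d(x_k)=1$ and $v_k\in\widehat\partial d(x_k)$, which gives $L\subset\partial_\ge d(0)$.

**Case 3: $L\ne\emptyset$ and $0\in\overline{\operatorname{co}}K$.** Lemma 2.2(ii) and the inclusion $K\subset\mathcal H(L)$ imply that $0\in\overline{\operatorname{co}}L$. We shall confine $\{d\ge1\}\setminus\{0\}$ to a sequence of small balls approaching $0$.

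Put $t_1:=1/2$ and $t_{k+1}:=\delta(t_k)/4\le t_k/4$. Then (2.4) becomes

$$v\in S^*,\quad\|h\|\ge t_k,\quad\langle v,h\rangle\ge-4t_{k+1}\quad\Longrightarrow\quad\|j(v)+h\|\ge1+4t_{k+1}.\tag{4.3}$$

By induction, choose first $\varepsilon_k\in(0,1/k)$ and then, using Lemma 4.1, $v_k\in a_k[\varepsilon_k]$ and $x_k\in X$ such that

$$\langle v,x_i\rangle>-t_{i+2}\quad\text{for all }v\in K[\varepsilon_k]\text{ and }i<k,\tag{4.4}$$

$$\|x_k\|=t_k,\qquad\langle v_k,x_k\rangle<0,\qquad m_K(x_k)>-t_{k+2}.\tag{4.5}$$

Take any $w_k\in b_k[\varepsilon_k]$ and define

$$y_k:=x_k-j(v_k),\qquad z_k:=-(1+2t_k)j(w_k).$$

By (4.3) and (4.5), $\|y_k\|\ge1+4t_{k+1}$. We claim that

$$\|x_i-y_k\|\ge1+2t_{i+1}\quad(i\ne k),\qquad\|x_i-z_k\|\ge1+2t_{i+1}\quad(\text{all }i,k).\tag{4.6}$$

For $i<k$, both $\|j(v_k)+x_i\|$ and $\|j(w_k)+x_i\|$ are at least $1+4t_{i+1}$ by (4.3) and (4.4). The distances in (4.6) differ from these norms by at most $2t_k\le2t_{i+1}$. For the remaining indices the triangle inequality gives

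$$\|x_i-y_k\|\ge1+4t_{k+1}-t_i\ge1+3t_i\quad(i>k),$$

$$\|x_i-z_k\|\ge1+2t_k-t_i\ge1+t_i\quad(i\ge k).$$

This proves (4.6).

Next we cover the set

$$G:=\{x\ne0\mid\|x-x_i\|>t_{i+1}\text{ for all }i\}$$

by open unit balls that miss $0$ and all the points $x_i$. Fix $x\in G$. Since $0\in\overline{\operatorname{co}}L$, there is $u_x\in L$ with $\langle u_x,x\rangle\le0$. The set $I_x:=\{i\mid4t_i>\delta(\|x\|)\}$ is finite. By (2.5), choose $v_x\in u_x[\,\|x\|\,]$ that agrees with $u_x$ at $x$ and at every $x_i$ with $i\in I_x$. Choose $\eta_x>0$ with $\eta_x\le\delta(\|x\|)/2$ and $\eta_x\le2t_{i+2}$ for all $i\in I_x$, and put

$$\omega_x:=x-(1-\eta_x)j(v_x).$$

Then

$$\|x-\omega_x\|<1,\qquad\|\omega_x\|\ge1+\tfrac12\delta(\|x\|),\qquad\|x_i-\omega_x\|\ge1+2t_{i+2}\quad\text{for all }i.\tag{4.7}$$

The first inequality is clear, and the second follows from (2.4) with $h=-x$. To prove the third for $i\in I_x$, note that

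$$\|x_i-x\|>t_{i+1}\quad\text{and}\quad\langle v_x,x_i-x\rangle\ge m_K(x_i)>-t_{i+2}.$$

Hence (4.3) gives $\|x_i-\omega_x\|\ge1+4t_{i+2}-\eta_x\ge1+2t_{i+2}$. For $i\notin I_x$, the second inequality gives $\|x_i-\omega_x\|\ge1+\delta(\|x\|)/2-t_i\ge1+t_i$.

Now define

$$\Omega':=\operatorname{cl}\big(\{y_k\mid k\ge1\}\cup\{\omega_x\mid x\in G\}\big),\qquad\Omega:=\operatorname{cl}\big(\Omega'\cup\{z_k\mid k\ge1\}\big).$$

All the listed points have norm greater than one, and $\|y_k\|\to1$ and $\|z_k\|\to1$. Thus $d(0)=d'(0)=1$. Along a sequence of listed points of one type whose norms tend to one, we must have $k\to\infty$ or, by (4.7), $x\to0$. In these limits

$$\|J(-y_k)-v_k\|\to0,\qquad J(-z_k)=w_k,\qquad\|J(-\omega_x)-v_x\|\to0.$$

The weak cluster points of $(v_k)$ form $L$, those of $(w_k)$ form $K$, and those of $v_x$ as $x\to0$ lie in $L$. By Lemma 3.1(ii), $\partial d'(0)=L$ and $\partial d(0)=K$.

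Let $d(x)\ge1$ and $x\ne0$. By (4.7), $x\notin G$, so $\|x-x_i\|\le t_{i+1}$ for some $i$. By (4.6),

$$d'(x)\le\|x-y_i\|\le1+t_{i+1}\le\|x-z_k\|\quad\text{for all }k.$$

Hence $d(x)=d'(x)$, and (4.1) gives $\partial_\ge d(0)\subset L$.

Finally, $\|x_i-y_i\|=1$, whereas all the other listed points are at distance at least $1+2t_{i+2}$ from $x_i$. Therefore $d=\|\cdot-y_i\|$ near $x_i$. Thus $d(x_i)=1$ and $v_i\in\widehat\partial d(x_i)$, which proves $L\subset\partial_\ge d(0)$. ■

A set with convex complement cannot serve in Case 3. Its distance function would be concave near $0$ and would satisfy $d(x)\le1+\sigma(\|x\|)$ by (3.2). Then $0$ would be a local maximizer, and $L$ would be empty.

## 5. Explicit Conditions and Examples

In finite dimensions Lemma 3.1 gives $K=\{J(\bar x-\omega)\mid\omega\in\Pi(\bar x;\Omega)\}$. The next result therefore describes how far the nearest points determine the right-sided subgradients.

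**Theorem 5.1. (Right-sided subdifferentials in finite dimensions).** *Let $2\le\dim X<\infty$, and let the norm be smooth and strictly convex. Let $K\subset S^*$ be nonempty and compact, and put $\Gamma:=K\cap\operatorname{bd}\operatorname{cone}K$. The sets $L$ that occur with $K$ in* (1.2) *are exactly the following:*

(i) *if $0\notin\operatorname{co}K$, the compact sets with $E\subset L\subset\Gamma$, where $E$ is the set of unit vectors on the extreme rays of $\operatorname{cone}K$;*

(ii) *if $0\in\operatorname{co}K$, the empty set and the compact sets $L\subset\Gamma$ with $0\in\operatorname{co}L$.*

*Consequently, $K$ determines $L$ if and only if either $0\in\operatorname{int}\operatorname{co}K$, or $0\notin\operatorname{co}K$ and $\operatorname{cl}E=\Gamma$.*

*Proof.* We have $\mathcal I(K)=S^*\cap\operatorname{int}\operatorname{cone}K$. The inclusion "$\subset$" holds because $(0,\infty)\,u[\varepsilon]$ is an open neighborhood of $u$. Conversely, an interior point of $\operatorname{cone}K$ is interior to a simplex with vertices in this cone, and the simplex lies in $[0,\lambda]\operatorname{co}K$ for large $\lambda$. Thus, for $L\subset K$, the condition $L\cap\mathcal I(K)=\emptyset$ means that $L\subset\Gamma$.

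Let $0\notin\operatorname{co}K$, and let $L\subset K$ be nonempty and compact. By Lemma 2.2(ii), the unit vectors of $\operatorname{cone}L[\varepsilon]$ are within $O(\varepsilon)$ of the closed set $\operatorname{cone}L$. Hence $\mathcal H(L)=S^*\cap\operatorname{cone}L$, and $K\subset\mathcal H(L)$ means that $\operatorname{cone}L=\operatorname{cone}K$. Since $\operatorname{cone}K$ is closed and pointed, this is equivalent to $E\subset L$.

If $0\in\operatorname{co}K$ and $L\neq\emptyset$, Lemma 2.2 shows that $K\subset\mathcal H(L)$ is equivalent to $0\in\operatorname{co}L$. Theorem 4.3 now gives (i) and (ii).

If $0\in\operatorname{int}\operatorname{co}K$, then $\Gamma=\emptyset$. If $0\in\operatorname{bd}\operatorname{co}K$, choose $h\ne0$ with $m_K(h)=0$. Then (ii) allows both $\emptyset$ and the nonempty set $\{u\in K\mid\langle u,h\rangle=0\}$. Together with (i), this proves the last assertion. ■

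In sequence spaces, the spherical hull can be computed by recording the lost norm in one additional coordinate. For $X=\ell_p$ with $1<p<\infty$ and $1/p+1/q=1$, define

$$\theta(u):=(1-\|u\|^q)^{1/q},\qquad M^\diamond:=\{h\in X\mid\langle u,h\rangle>\theta(u)\text{ for all }u\in M\},$$

where $u\in\mathbb B^*$ and $M\subset\mathbb B^*$.

**Theorem 5.2. (Right-sided subdifferentials in $\ell_p$).** *Let $X=\ell_p$, $1<p<\infty$. For every nonempty weakly compact set $M\subset\mathbb B^*$,*

$$\mathcal H(M)=\{u\in\mathbb B^*\mid\langle u,h\rangle>\theta(u)\text{ for all }h\in M^\diamond\}.\tag{5.1}$$

*Hence nonempty weakly compact sets $L\subset K\subset\mathbb B^*$ occur in* (1.2) *if and only if $L^\diamond=K^\diamond$ and $L\cap\mathcal I(K)=\emptyset$. The second condition is automatic when $K$ is norm compact.*

*Proof.* By Theorem 4.3 and Lemma 2.2(iii), it suffices to prove (5.1). If $M^\diamond=\emptyset$, then $m_M\le0$, and both sides equal $\mathbb B^*$ by Lemma 2.2(i). Assume that $M^\diamond\ne\emptyset$.

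Let $h\in M^\diamond$, and let $P_n$ be the projection of $\ell_q$ onto the first $n$ coordinates. The functions $v\mapsto\theta(P_nv)$ are weakly continuous on $\mathbb B^*$ and decrease to $\theta$. By compactness, there are $n$ and $\varepsilon$ such that

$$\langle v,h\rangle\ge\theta(P_nv)+1/n\tag{5.2}$$

for all $v\in M[\varepsilon]$. For unit vectors, (5.2) is the same as

$$\langle v,h\rangle\ge\|v-P_nv\|+\|v\|/n,$$

and this inequality defines a convex cone. Thus (5.2) holds on $S^*\cap\operatorname{cone}M[\varepsilon]$ and on its weak closure. This proves "$\subset$" in (5.1).

For the converse, consider

$$\widetilde M:=\{(v,\pm\theta(v))\mid v\in M\}\subset\ell_q\oplus_q\mathbb R.$$

Let $(w,s)=\sum\lambda_i(v_i,s_i)\ne0$ be a finite positive combination of elements of $\widetilde M$, and let $(e_n)$ be the standard basis of $\ell_q$. As $n\to\infty$, the vectors $v_i+s_ie_n$ converge weakly to $v_i$ and their norms tend to one. Hence, for each $\varepsilon>0$, we eventually have $w+se_n\in\operatorname{cone}M[\varepsilon]$. Since $\|w+se_n\|\to\|(w,s)\|$, it follows that $w/\|(w,s)\|\in\mathcal H(M)$.

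Consequently, if $u\in\mathbb B^*\setminus\mathcal H(M)$, then the unit vector $(u,\theta(u))$ is not in the closure of $\operatorname{cone}\widetilde M$. Separation and the symmetry of $\widetilde M$ in the last coordinate give $h\in X$ and $\tau\ge0$ with

$$\langle v,h\rangle\ge\tau\theta(v)\quad(v\in M),\qquad\langle u,h\rangle<\tau\theta(u).$$

Take $h_0\in M^\diamond$. For small $\eta>0$, the vector $h':=(h+\eta h_0)/(\tau+\eta)$ belongs to $M^\diamond$ and satisfies $\langle u,h'\rangle<\theta(u)$. This proves "$\supset$". ■

**Example 5.3. (Equality of conic hulls is not sufficient in Hilbert space).** In $\ell_2$, let $0<\alpha\le1$ and $0<\beta\le1/\sqrt2$, and put

$$L:=\{\alpha e_1,\alpha e_2\},\qquad K:=L\cup\{\beta(e_1+e_2)\}.$$

These sets generate the same cone, but they occur in (1.2) if and only if $\beta\ge\alpha/\sqrt{4-2\alpha^2}$.

*Proof.* We have $L^\diamond=\{h\mid h_1,h_2>\sqrt{1-\alpha^2}/\alpha\}$. Hence $K^\diamond=L^\diamond$ exactly when $2\beta\sqrt{1-\alpha^2}/\alpha\ge\sqrt{1-2\beta^2}$, which is the stated inequality. ■

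In the last two examples we drop one of the standing assumptions on the norm. Definition 2.1 still makes sense. Since Section 3 does not use uniform convexity of $X$, the first example shows that the conclusion of Theorem 3.2 *characterizes* smooth norms in finite dimensions at least two. Functions of the form $\phi$ below are also used for eikonal equations in [10].

**Example 5.4. (Failure of necessity for every nonsmooth norm).** If $X$ is finite-dimensional and its norm is not smooth, then there is a closed set $\Omega$ with $d(0)=1$ such that $0\in\operatorname{int}\operatorname{co}K$ and $L\cap S^*\ne\emptyset$. In particular, $L\cap\mathcal I(K)\ne\emptyset$.

*Proof.* There are $e\in S$ and distinct functionals $u\pm z\in S^*$ with $\langle u\pm z,e\rangle=1$. Since $u$ and $z$ are linearly independent, there is $h\in X$ with $\langle u,h\rangle=0$ and $\langle z,h\rangle=1$. Put

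$$\psi(s):=\operatorname{dist}\big(s,\{0,1,\tfrac12,\tfrac13,\dots\}\big),\qquad\phi(x):=\langle u,x\rangle+\psi(\langle z,x\rangle).$$

The function $\phi$ is $1$-Lipschitz because $|\langle u,x\rangle|+|\langle z,x\rangle|\le\|x\|$. Also $\phi(x-te)=\phi(x)-t$. Hence the distance to $\{\phi\le-1\}$ is $\max\{0,1+\phi\}$.

Since $\langle z-u,h\rangle>0$, there is a finite set $T\subset S^*$ with $m_T(h)>0$ and $z-u\in\operatorname{int}\operatorname{cone}T$. Let $\Omega:=\{\min(\phi,m_T)\le-1\}$, so that $d=1+\min(\phi,m_T)$ near $0$. As $0\le\phi(th)=O(t^2)$ for $t\downarrow0$, we have $d(th)\ge1$ and $d=1+\phi$ near $th$ for small $t>0$. Therefore $u\pm z\in L$.

For $v\in T$ we have $d\le1+\langle v,\cdot\rangle$ near $0$. By (2.1), this implies $m_K\le\langle v,\cdot\rangle$, that is, $v\in\operatorname{co}K$. Thus $\operatorname{co}K$ contains $\operatorname{co}(T\cup\{u-z\})$, which is a neighborhood of $0$. ■

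**Example 5.5. (Failure of sufficiency without strict convexity).** There is a smooth norm on $\mathbb R^3$ for which some admissible pair does not occur.

*Proof.* Let $T$ be the Euclidean unit circle in the plane $x_3=0$, let $B_2$ be the Euclidean unit ball, and put $B_0:=\operatorname{co}(T\cup\{(\pm1,0,\pm1)\})$, with all four choices of signs. The norm with unit ball $\mathbb B:=\frac12(B_0+B_2)$ is smooth, because $\mathbb B$ is a union of Euclidean balls of radius $1/2$. Each $v\in T$, viewed as a functional, has norm one. If $v_2\ne0$, it attains its maximum on $\mathbb B$ only at the point $v$. The pair $(T,T)$ is admissible, since $T\subset\mathcal H(T)$ and $\mathcal I(T)=\emptyset$.

Suppose that $d(0)=1$ and $\partial d(0)=T$. Lemma 3.1(ii) gives $-v\in\Omega$ for all $v\in T$ with $v_2\ne0$. Since $\Omega$ is closed, $T\subset\Omega$.

The ball $\mathbb B$ contains every point $(s,0,t)$ with $|s|\le1$ and $|t|\le1/2$. For $x$ near $0$, take $\omega:=(\pm\sqrt{1-x_2^2},x_2,0)\in T$, with the sign of $x_1$. Then $x-\omega\in\mathbb B$, so $d(x)\le1$. By (3.3), $\partial_\ge d(0)=\emptyset\ne T$. ■

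## 6. Some Applications

We return to the standing assumptions. The first application identifies the right-sided subdifferentials themselves, and hence the cones in (1.1).

**Theorem 6.1. (Normal cones to enlargements).** *A set $L\subset X^*$ equals $\partial_\ge d(\bar x;\Omega)$ for some nonempty closed $\Omega$ and some $\bar x\notin\Omega$ if and only if $L$ is a weakly compact subset of $\Sigma$ and $L\cap\mathcal I(L)=\emptyset$.*

*If in addition $\dim X<\infty$, then a set $N\subset X^*$ has the form $N(\bar x;\Omega_r)$ with $r=d(\bar x;\Omega)>0$ if and only if $N$ is a nonempty closed cone, not necessarily convex, such that*

$$N\subset\operatorname{bd}\operatorname{co}N.$$

*Proof.* Necessity in the first assertion follows from Theorem 3.2, since $\mathcal I(L)\subset\mathcal I(K)$. For sufficiency, apply Theorem 4.3 to $(L,L)$ if $L\ne\emptyset$, and to $(\Sigma,\emptyset)$ otherwise.

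In finite dimensions, (1.1) reduces the second assertion to the first with $L=N\cap S^*$. The cone $\{0\}$ corresponds to $L=\emptyset$. For every other closed cone, the proof of Theorem 5.1 gives $\mathcal I(L)=S^*\cap\operatorname{int}\operatorname{co}N$. This set misses $L$ exactly when $N\subset\operatorname{bd}\operatorname{co}N$. ■

Mordukhovich and Nam [14, Theorem 6.1] showed that in Hilbert space a basic subgradient of norm one yields a nearest point. The second application determines what can be concluded from the right-sided subgradients alone. Although $L$ may be much smaller than $K$, it can control *every* minimizing sequence, that is, every sequence $\omega_k\in\Omega$ with $\|\bar x-\omega_k\|\to d(\bar x;\Omega)$.

**Theorem 6.2. (Best approximation via right-sided subgradients).** *Under the standing assumptions, let $\dim X=\infty$, and let $L$ be the right-sided subdifferential of some distance function at an out-of-set point. Consider all closed sets $\Omega$ and points $\bar x\notin\Omega$ with $\partial_\ge d(\bar x;\Omega)=L$.*

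(i) *One has $\Pi(\bar x;\Omega)\ne\emptyset$ for all of them if and only if $L\cap S^*\ne\emptyset$.*

(ii) *Every minimizing sequence has a norm convergent subsequence, for all of them, if and only if*

$$\emptyset\ne L\subset S^*\quad\text{and}\quad0\notin\overline{\operatorname{co}}L.\tag{6.1}$$

*Proof.* Let $(\omega_k)$ be a minimizing sequence. If $J(-\omega_k)$ converges weakly to a unit vector $u$, then it converges in norm, and $\omega_k\to-j(u)$. Conversely, if $(\omega_k)$ converges, then $J(-\omega_k)$ converges to a unit vector. By Lemma 3.1(ii), a nearest point therefore exists exactly when $K\cap S^*\ne\emptyset$. Likewise, all minimizing sequences have convergent subsequences exactly when $K\subset S^*$.

Sufficiency in (i) follows from $L\subset K$. If $L\cap S^*=\emptyset$, apply Theorem 4.3 with $K=L$, or with $K=\{0\}$ when $L=\emptyset$. The resulting set has no nearest point.

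Suppose that (6.1) holds, and fix $c>0$ as in Lemma 2.2(ii) for $M=L$. Since weak and norm convergence agree on $S^*$, the set $L$ is norm compact. For the same reason, given $\eta>0$, we have $L[\varepsilon]\subset L+\eta\mathbb B^*$ for small $\varepsilon$. The unit vectors of $\operatorname{cone}L[\varepsilon]$ then lie within $\eta/c$ of the norm compact set $[0,1/c]\overline{\operatorname{co}}L$. Their weak limits therefore have norm at least $1-2\eta/c$. Letting $\eta\downarrow0$ and using Theorem 3.2, we obtain $K\subset\mathcal H(L)\subset S^*$.

Suppose finally that (6.1) fails. If $L\not\subset S^*$, then $K\not\subset S^*$ for every realization. Otherwise $L$ is norm compact, and either $L=\emptyset$ or $0\in\overline{\operatorname{co}}L$. By Lemma 2.2(i) and (iii), the pair $(L\cup\{0\},L)$ is admissible. Any set realizing it has a minimizing sequence with no convergent subsequence. ■
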